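\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\title{\bf When Is a Finite Preview Enough\\ for Safety Control of Linear Systems?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a system in Brunovsky canonical form with $n$ states and a hyperbox safe set, Liu and Ozay found the maximal controlled invariant set in closed form and showed that preview beyond $n+1$ steps is useless. We determine how far this extends. For any controllable linear system whose outputs must track a previewed reference within a hyperbox, we find the exact critical preview time in the worst case over hyperboxes, disturbance sets and reference sets. It is at most $n$ if the transfer matrix satisfies a rank condition, and infinite otherwise. Under this condition, the maximal set with $n$ or more steps of preview has a closed form. For polytopic state constraints with free, independent inputs and no reference, the same condition gives an exact formula for every preview time. There it is also necessary for the standard set iteration to stop within a number of steps independent of the bounds and the disturbance set. We also give a criterion for a single linear system with a compact convex safe set and a full-dimensional compact convex disturbance set: once safety is achievable, if one more step of preview admits no new input, then no longer preview does.
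\end{abstract}

\section{Introduction}

A controller with $p$ steps of preview chooses $u(t)$ knowing the disturbances $d(t),\dots,d(t+p-1)$. If its task is to satisfy constraints forever, everything it can achieve is described by the maximal controlled invariant set of a system whose state stores the preview. The dimension of this set grows with $p$. One would therefore like to know whether there is a \emph{critical preview time} after which nothing more is gained, and whether the set can be written down.

In optimal control, the worth of preview is measured through a cost. For linear quadratic problems, the loss caused by a finite preview decays exponentially with its length \cite{yu}; see \cite{seiler} for recent work on $H_\infty$ and regret criteria. These results do not concern hard constraints.

The closest earlier work is that of Liu and Ozay \cite{lo21}. They treat a system in Brunovsky canonical form with a free input and a hyperbox constraint on the state. They obtain the maximal set in closed form, show that $n+1$ steps of preview suffice, and identify the projection of the set onto the state \cite[Theorems 5--7]{lo21}. They ask whether the critical preview time persists for other polytopes, and give one example where it does not. In \cite{lo23} they prove that, under stabilizability and interior-point assumptions, the projection converges exponentially as $p$ grows. That theorem does not say which systems reach their limit at a finite $p$. Without preview, Vidal et al.\ \cite{vidal} proved finite termination of the set iteration for canonical forms with rectangular constraints. Closed-form invariant sets for general polytopes are given in \cite{anevlavis}, but they need not be maximal.

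Related finiteness results are known in computer science. Bounded lookahead suffices in finite-state delay games \cite{klein}, and the non-terminating states of a loop with octagonal constraints are computable \cite{bozga}. The first setting has no continuous state, and the second has no adversary.

The contributions of this paper are as follows.
\begin{itemize}
\item[(i)] The main result, Theorem~\ref{thm:main}, covers every controllable linear system with interval bounds on arbitrary linear functions of the state and input, where the bounds may move with a previewed reference. We determine the worst-case critical preview time exactly. It is at most $n$ if a rank condition, called alignment, holds, and infinite otherwise. In the aligned case we give the maximal set and a nonemptiness test in closed form from that time on.
\item[(ii)] For fixed polytopic state constraints and free, independent inputs, alignment gives an exact formula for every $p$. Without alignment, no fixed number of steps of the set iteration even decides nonemptiness (Theorem~\ref{thm:allp}). With one input, the aligned state constraints are precisely the hyperboxes of \cite{lo21}. With several inputs, they include constraints that couple different chains.
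\item[(iii)] For a compact convex safe set, a full-dimensional compact convex disturbance set and a nonempty maximal set, preview saturates exactly when a finite-horizon formula is exact (Theorem~\ref{thm:stall}). Theorem~\ref{thm:gain} is a quantitative version.
\item[(iv)] For Brunovsky systems with octagonal constraints, state ranges at most $R$ and feasibility margin $\varepsilon>0$, the critical preview time is at most $n\lceil R/\varepsilon\rceil$ (Theorem~\ref{thm:oct}). This order is attained.
\end{itemize}

Section II fixes the definitions. Section III contains the results for general linear systems, and Section IV those for controllable systems with polyhedral constraints. Two examples follow in Section V, and Section VI concludes. The proofs are collected in the Appendix.

\textbf{Notation:} We write $d_{1:p}$ for the word $(d_1,\dots,d_p)$ and $M_i$ for row $i$ of a matrix $M$. A hyperbox is a product of nonempty compact intervals, which may be points. For a row vector $\lambda$, the support function of $X$ is $h_X(\lambda)=\sup_{x\in X}\lambda x$. We put $X\ominus X'=\{x: x+X'\subseteq X\}$. The Euclidean Hausdorff distance is $\rho$, and $\R(z)$ is the field of real rational functions.

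\section{Preliminaries}

Consider the system
\begin{equation}\label{eq:sys}
\Sigma:\quad x(t+1)=Ax(t)+Bu(t)+d(t),\qquad d(t)\in D,
\end{equation}
with $x\in\R^n$, $u\in\R^m$ and a safe set $S\subseteq\R^{n+m}$ of state-input pairs. Throughout, disturbance sets are nonempty, compact and convex.

As in \cite{lo21}, the $p$-augmented system has state $(x,d_{1:p})\in\R^n\times D^p$, where $d_1$ is the current disturbance. Under an input $u$ and a new disturbance $d_{p+1}\in D$, its successor is $(Ax+Bu+d_1,\,d_{2:p+1})$.

\begin{definition}
A set of augmented states is \emph{controlled invariant} if each of its points has an input $u$ with $(x,u)\in S$ under which all successors stay in the set. The maximal such set is $C_p$. The \emph{admissible set} $Z_p$ consists of all $(x,u,d_{1:p})\in S\times D^p$ whose successors all lie in $C_p$.
\end{definition}

Thus $Z_p$ is the graph of the maximal admissible input sets of \cite{lo21}, and deleting $u$ projects it onto $C_p$. We write $Z_p(d_{1:p})\subseteq S$ for its slice at a given word. The states reached by a safe strategy form a controlled invariant set. Hence $(x,u)\in Z_p(d_{1:p})$ if and only if some strategy with $p$-step preview starts at $(x,u)$ and is safe against every continuation of $d_{1:p}$.

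\begin{definition}
The \emph{critical preview time} $p_c$ is the least $p$ such that $Z_{p'}=Z_p\times D^{p'-p}$ for all $p'>p$. If there is no such $p$, then $p_c=\infty$.
\end{definition}

The standard set iteration (Method 1 of \cite{lo21}) starts from $X_{0,p}=\{x:\exists u,\ (x,u)\in S\}\times D^p$. It lets $X_{k+1,p}$ be the set of augmented states having an input with $(x,u)\in S$ and all successors in $X_{k,p}$. These sets decrease and contain $C_p$.

We also use a set that involves no game. Let $W_p(d_{1:p})$ consist of the pairs $(x(0),u(0))$ for which some inputs $u(1),\dots,u(p)$ give $(x(t),u(t))\in S$ for $0\le t\le p$ under the disturbances $d_{1:p}$. Let $W_p\subseteq S\times D^p$ be the set with these slices. For polyhedral $S$, membership in a slice is one linear program. The description by strategies gives
\begin{equation}\label{eq:chain}
Z_p\times D^{p'-p}\subseteq Z_{p'}\subseteq W_{p'}\subseteq W_p\times D^{p'-p}\qquad(p'\ge p).
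\end{equation}
By feeding a prescribed sequence to a safe controller and discarding the first $p$ steps, we also obtain the following fact.
\begin{itemize}
\item[(F)] If $C_p\neq\emptyset$, then every slice of $Z_p$ is nonempty, and every infinite disturbance sequence admits a safe trajectory.
\end{itemize}
Finally, $C_{co}$ denotes the set of states that have a safe trajectory for \emph{some} disturbance sequence. This is the maximal set of the disturbance-collaborative system of \cite{lo21}.

\section{Analytical Results}

We begin with a sufficient condition for saturation. It is an analogue of the usual stopping test for invariant set iterations \cite{gilbert}, and it holds for any $S$.

\begin{lemma}\label{lem:stop}
If $W_{p+1}=W_p\times D$, then $Z_p=W_p$ and $p_c\le p$, and the projection of $C_p$ onto $x$ equals $C_{co}$.
\end{lemma}

The three conclusions correspond to the closed form, the critical preview time and the projection identity of \cite{lo21}. For convex problems with full-dimensional disturbances, the condition is also necessary.

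\begin{theorem}\label{thm:stall}
Let $S$ be compact and convex, or let $S=P\times\R^m$ with $P$ compact and convex and $B$ injective. Suppose that $D$ has nonempty interior and that $C_p\ne\emptyset$. Then the following are equivalent:
\[
\text{(a) } Z_{p+1}=Z_p\times D;\qquad \text{(b) } p_c\le p;\qquad \text{(c) } Z_p=W_p;\qquad \text{(d) } W_{p+1}=W_p\times D.
\]
\end{theorem}

So, once they are nonempty, the admissible sets grow strictly at every step until they stop for good, and at that moment they equal $W_p$. Neither controllability nor a feasibility margin is needed. Some assumption on $D$ is needed, since $D=\{0\}$ gives $p_c=0$ for every $S$.

When the sets never stop growing, the gain from a few more steps still controls the gain from all further steps.

\begin{theorem}\label{thm:gain}
Let $S$ be compact and convex, let $\delta_0$ be an interior point of $D$, and suppose $C_s\neq\emptyset$. Choose $\theta\in(0,1]$ such that $(1-\theta)\delta_0+\theta(x'-Ax-Bu)\in D$ for all $(x,u),(x',u')\in S$. For $p'\ge p\ge s$, put
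\[
g_{p,p'}=\sup_{d_{1:p'}\in D^{p'}}\rho\big(Z_{p'}(d_{1:p'}),Z_p(d_{1:p})\big),\qquad
e_p=\sup_{d_{1:p}\in D^p}\rho\big(W_p(d_{1:p}),Z_p(d_{1:p})\big).
\]
Then $g_{p,p'}\le e_p\le \theta^{-1}g_{p,p+s+1}$.
\end{theorem}

The constant $\theta$ exists because $S$ is bounded, and it does not depend on $p$. If $C_0\ne\emptyset$, one more step of preview therefore yields at least a fraction $\theta$ of the gain that any longer preview can yield.

\section{Controllable Systems with Polyhedral Safe Sets}

The theorems of \cite{lo21} fix the directions of the constraints and hold for all bounds and all polytopic disturbance sets. We now find the systems and directions for which such a statement is true.

A \emph{plant} is a controllable pair $(A,B)$ with constrained outputs $y=Hx+Ju\in\R^q$. Its transfer matrix is $G(z)=J+H(zI-A)^{-1}B$. An \emph{instance} of the plant consists of a hyperbox $Y\subseteq\R^q$ and a disturbance set $D\subseteq\R^{n+q}$, whose points we write as $d=(d^x,d^r)$. The dynamics and constraints are
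\begin{equation}\label{eq:inst}
x(t+1)=Ax(t)+Bu(t)+d^x(t),\qquad r(t+1)=d^r(t),\qquad y(t)-r(t)\in Y,\qquad r(t)\in D_r,
\end{equation}
where $D_r$ is the projection of $D$ onto $d^r$. This is a system of the form \eqref{eq:sys} with state $(x,r)$, and $r$ is a previewed reference. The number $n$ remains the dimension of $x$.

An instance is \emph{static} if $D_r=\{0\}$, and we then drop $r$. Every polytope $S$, and every set $P\times\R^m$ with $P$ a polytope, is the safe set of a static instance for suitable $H$ and $J$.

\begin{definition}
The plant is \emph{aligned} if there are integers $k_1,\dots,k_q$ such that the rows $z^{k_i}G_i(z)$ have the same rank over $\R$ as over $\R(z)$.
\end{definition}

In words, after each output is shifted in time, every dependence among the outputs is instantaneous. To test this, choose a row basis $(G_i)_{i\in I}$ over $\R(z)$ and write the other rows as $G_j=\sum_{i\in I}N_{ji}G_i$. The plant is aligned exactly when
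\begin{equation}\label{eq:test}
N_{ji}(z)\in\R\, z^{k_i-k_j}\quad\text{for all } i\in I,\ j\notin I
\end{equation}
for some integers $k_i$. The hyperbox plant of \cite{lo21} has $G_i=z^{i-1-n}$ and is aligned with $k_i=-i$.

To state the closed form, we need the combinations of outputs that the input cannot affect. For a finitely supported sequence $\lambda=(\lambda_0,\lambda_1,\dots)$ of row vectors in $\R^q$, put
\[
c_t=\sum_{s\ge t}\lambda_sHA^{s-t}.
\]
We call $\lambda$ a \emph{relation} if $\lambda_tJ+c_{t+1}B=0$ for all $t\ge0$. This says that $\sum_t\lambda_ty(t)$ does not depend on the inputs. The support of $\lambda$ is $\{(t,i):\lambda_{t,i}\neq0\}$.

\begin{definition}
A \emph{circuit} is a nonzero relation whose support is minimal under inclusion. Its \emph{length} is $1+\max\{t:\lambda_t\ne0\}$. It is \emph{rooted} if $c_0\neq0$, and \emph{unrooted} otherwise. We let $L$ be the supremum of the lengths of the rooted circuits, with $L=0$ if there are none.
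\end{definition}

Circuits depend only on the plant, and not on $Y$, $D$ or $p$.

\begin{theorem}\label{thm:main}
For every plant, the following hold.
\begin{itemize}
\item[(i)] Every instance has $p_c\le L$. The instance $Y=[-1,1]^q$, $D=\{0\}\times[-1,1]^q$ has $C_0\neq\emptyset$ and $p_c=L$.
\item[(ii)] If the plant is aligned, then $L\le n$. Otherwise $L=\infty$.
\item[(iii)] Let the plant be aligned, take any instance, and let $p\ge L$. Then $C_p\ne\emptyset$ if and only if every unrooted circuit satisfies
\begin{equation}\label{eq:nonempty}
\sum_{t\ge0}h_D(c_t,-\lambda_t)\le\sum_{t\ge0}h_Y(\lambda_t).
\end{equation}
In that case, $C_p$ is the set of $(x,r,d_{1:p})\in\R^n\times D_r\times D^p$ such that every rooted circuit satisfies
\begin{equation}\label{eq:closed}
c_0x-\lambda_0r+\sum_{t\ge1}\big(c_td^x_t-\lambda_td^r_t\big)\le\sum_{t\ge0}h_Y(\lambda_t),
\end{equation}
and the projection of $C_p$ onto $(x,r)$ is $C_{co}$. Both lists of inequalities are finite up to positive scaling, and only circuits of length at most $n+1$ are needed.
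\end{itemize}
\end{theorem}

Thus the worst-case critical preview time is never a finite number larger than $n$. For the hyperbox plant, the output $x_1(n-1)$ alone is a rooted circuit, so $L=n$. This also lowers the value $n+1$ given in \cite{lo21} by one step.

Next we return to the setting of \cite{lo21}, with a fixed state constraint $P=\{x:Hx\in Y\}$, a free input and an arbitrary preview time. We say that the plant has a \emph{layered form} if there are linear coordinates $x=(x^1,\dots,x^\nu)$, with $\nu\le n$ blocks, that have two properties. First, each output depends on one block only. Second,
\begin{equation}\label{eq:layer}
\{Ax+Bu:u\in\R^m\}=\prod_{k=1}^{\nu}\big(A_kx^{k-1}+U_k\big)
\end{equation}
for some matrices $A_k$ and subspaces $U_k$. Blocks with index $0$ or larger than $\nu$ are understood to be zero-dimensional.

In such coordinates $P=\prod_kP_k$. Let $D_k$ be the projection of $D$ onto block $k$. Put $Q_\nu=P_\nu$. For $k=\nu-1,\dots,0$, let $Q_k$ be the set of $(\xi,\delta_{k+1},\dots,\delta_{k+p})\in P_k\times D_{k+1}\times\dots\times D_{k+p}$ such that
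\begin{equation}\label{eq:Q}
\exists v\in U_{k+1}\ \ \forall\delta_{k+p+1}\in D_{k+p+1}:\quad
(A_{k+1}\xi+v+\delta_{k+1},\ \delta_{k+2},\dots,\delta_{k+p+1})\in Q_{k+1}.
\end{equation}

\begin{theorem}\label{thm:allp}
Consider the static instances of a plant with $J=0$ and with $H$ and $B$ injective.
\begin{itemize}
\item[(i)] If the plant is aligned, it has a layered form. For every $p\ge0$, the set $C_p$ is nonempty if and only if $Q_0=D_1\times\dots\times D_p$ (a single point if $p=0$), and then
\begin{equation}\label{eq:allp}
C_p=\big\{(x,d_{1:p})\in\R^n\times D^p:\ (x^k,d_1^{k+1},\dots,d_p^{k+p})\in Q_k\ \text{ for }k=1,\dots,\nu\big\}.
\end{equation}
Whether or not it is empty, $C_p=X_{n+p,p}$.
\item[(ii)] If the plant is not aligned, then for every $k\geq 1$ there is a static instance in which $X_{k,p}\neq\emptyset$ and $C_p=\emptyset$ for all $p$.
\end{itemize}
\end{theorem}

\begin{remark}
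Suppose that the inputs enter only the first block, so that $U_k=\{0\}$ for $k\ge2$. Write $A_{j,k}=A_j\cdots A_{k+1}$ and $A_{k,k}=I$. Unwinding \eqref{eq:Q} turns the conditions in \eqref{eq:allp} into
\[
A_{j,k}x^k+\sum_{i=1}^{\min(j-k,p)}A_{j,k+i}\,d_i^{k+i}\ \in\ P_j\ominus\sum_{i=p+1}^{j-k}A_{j,k+i}D_{k+i}\qquad(1\le k\le j\le\nu),
\]
where an empty sum is zero. For the scalar blocks $x^k=x_{n+1-k}$ this is the formula of \cite[Theorem 5]{lo21}. The proof of Theorem~\ref{thm:allp}(i) borrows from that paper the idea of following one input along the chain.
\end{remark}

For a single input, the hyperbox assumption of \cite{lo21} is exactly the alignment condition.

\begin{corollary}\label{cor:single}
Let $(A,B)$ be in single-input Brunovsky canonical form, let $J=0$, and let $H$ be injective. The plant is aligned if and only if every row of $H$ is a multiple of a coordinate vector.
\end{corollary}

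Theorem~\ref{thm:allp}(ii) uses no reference. The lower bound in Theorem~\ref{thm:main}(i) does use one, and it can fail if only static instances are allowed.

\begin{example}\label{ex:static}
Take $x(t+1)=x(t)/2+u(t)+d(t)$ with $y=(x,u)$. This plant is not aligned. Consider a static instance with $x\in[x_-,x_+]$, $u\in[u_-,u_+]$ and $d\in[d_-,d_+]$. If every $C_p$ is empty, then $p_c=0$. Otherwise, (F) applied to the constant sequences $d_+$ and $d_-$ gives
\[
x_+/2+u_-+d_+\le x_+,\qquad x_-/2+u_++d_-\ge x_-.
\]
So every safe state can be kept safe for one more step when the current disturbance is known. Hence $W_2=W_1\times D$ and $p_c\le1$.
\end{example}

Rate limits typically destroy alignment. For a large class of such constraints, a feasibility margin restores a finite critical preview time. Call $S$ \emph{octagonal} if it is defined by finitely many inequalities of the forms $\pm w_i\le b$ and $\pm w_i\pm w_j\le b$ in the coordinates of $w=(x,u)$. This allows input bounds, rate bounds and spacing constraints between chains.

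\begin{theorem}\label{thm:oct}
Let \eqref{eq:sys} be in Brunovsky canonical form, with any number of inputs and longest chain of length $\bar n$. Let $S$ be octagonal, and suppose each state coordinate varies by at most $R>0$ on $S$. Suppose that every disturbance sequence admits a trajectory satisfying all the defining inequalities with slack at least $\varepsilon>0$. Then, for $T=\bar n\lceil R/\varepsilon\rceil$, we have $p_c\le T$ and $Z_T=W_T$, and the projection of $C_T$ onto $x$ is $C_{co}$.
\end{theorem}

The trajectory in the hypothesis may depend on the entire disturbance sequence. No causal safe controller is assumed.

\section{Illustrative Examples}

\subsection{Coupling Two Chains}

Let the undisturbed dynamics be $x_1^+=x_2$, $x_2^+=u_1$, $x_3^+=u_2$. Impose $|x_i|\le b_i$ for $i=1,2,3$ and $|x_1+x_3|\le b_4$, with all $b_i\geq0$. The safe set is not a hyperbox, and the chains cannot be treated separately. The plant is nevertheless aligned, with blocks $x^1=x_2$ and $x^2=(x_1,x_3)$, and $L=2$.

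Put $b=\min(b_1,b_3+b_4)$, and let $\pi(d)$ be the first entry of $d$. For $p\ge2$, the maximal set is nonempty if and only if $|\pi(d)|\le b+b_2$ on $D$. It is then
\[
C_p=\{(x,d_{1:p})\in P\times D^p:\ |x_2+\pi(d_1)|\le b\}.
\]

The plant remains aligned if $x_1+x_3$ is replaced by $x_2+x_3$. If both sums are constrained, it is not. Indeed, in the basis $(G_1,G_3)$, condition \eqref{eq:test} requires $k_1=k_3$ for the first sum and $k_1=k_3+1$ for the second. Each coupling is harmless alone, but together they produce a tracking problem with $p_c=\infty$.

\subsection{A Chain with a Rate Limit}

Take a single chain of length $n\ge2$, a number $0\le\varepsilon<1$, and the constraints
\[
|x_1|\le1+\varepsilon,\qquad |x_k|\le2\ \ (2\le k\le n),\qquad |u-x_2|\le1+\varepsilon.
\]
The disturbance is $d=(a,0,\dots,0,b)$ with $|a|,|b|\le1$. From $x=0$, the input $u=-b$ is safe with slack $\varepsilon$. For $\varepsilon>0$, Theorem~\ref{thm:oct} applies with $R=4$.

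The pair $x=(0,1,\dots,1)$, $u=0$ is a safe equilibrium under $(a,b)=(-1,1)$. While $b\equiv1$, every safe trajectory obeys
\[
x_2(t+n-1)=u(t)+1\ge x_2(t)-\varepsilon.
\]
Starting from this equilibrium, we get $x_2(t)\ge1-j\varepsilon$ at time $t=j(n-1)$. Changing only $a(t)$ to $+1$ then forces $x_1(t+1)\ge2-j\varepsilon$, which is unsafe if $(j+1)\varepsilon<1$. For such $j$, the slices of $W_p$ depend on $d_{t+1}$ for every $p>t$. If $\varepsilon>0$, then $Z_p=W_p$ for large $p$, and therefore
\[
(n-1)\big(\lceil1/\varepsilon\rceil-2\big)<p_c\le n\lceil4/\varepsilon\rceil.
\]
So the order $n/\varepsilon$ in Theorem~\ref{thm:oct} is attained. If $\varepsilon=0$ and $n=2$, then $D$ has an interior point, $C_1\neq\emptyset$, and condition (d) of Theorem~\ref{thm:stall} fails for every $p$. Hence $p_c=\infty$, and the margin cannot be dropped.

\section{Conclusion}

For controllable linear plants, a rank condition on the transfer matrix decides whether every tracking instance has a finite critical preview time. When it holds, $n$ steps suffice and the maximal set is explicit. For polytopic state constraints with free, independent inputs, the same condition decides whether the set iteration stops in a uniformly bounded number of steps. We have not classified the plants whose static instances all have a finite critical preview time. Example~\ref{ex:static} shows that this class is larger than the aligned class. For an individual instance, Theorem~\ref{thm:stall} tests each $p$ but does not bound the search.

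\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:stop}]
Let $C'$ be the projection of $W_p$ that deletes $u$. If $(x,u,d_{1:p})\in W_p$ and $d_{p+1}\in D$, then $(x,u,d_{1:p+1})\in W_{p+1}$. Discarding the first step of the corresponding trajectory shows that the successor lies in $C'$. Thus $C'$ is controlled invariant and $W_p\subseteq Z_p$. Now \eqref{eq:chain} gives $Z_p=W_p$ and $p_c\le p$.

A state in the projection of $C_p$ has a safe trajectory, so it lies in $C_{co}$. Conversely, a safe trajectory from $x$ supplies a point $(x,u,d_{1:p})$ of $W_p=Z_p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stall}]
Lemma~\ref{lem:stop} gives (d)$\Rightarrow$(c). By \eqref{eq:chain}, (c) implies (b) and (d), and (b) clearly implies (a). It remains to prove (a)$\Rightarrow$(c).

The convex hull of a controlled invariant set is controlled invariant, so $C_p$ is convex. Under either hypothesis on $S$, the set $Z_p$ is bounded. Taking convergent subsequences of admissible inputs shows that the closure of $C_p$ is controlled invariant. Hence $C_p$ and $Z_p$ are compact and convex.

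For $\delta\in\R^n$ and $E\subseteq S$, define
\[
\Psi_\delta(E)=\{(x,u)\in S:\ \exists u',\ (Ax+Bu+\delta,u')\in E\}.
\]
Assumption (a) implies $C_{p+1}=C_p\times D$. Therefore, for all $d_{1:p+1}\in D^{p+1}$,
\begin{equation}\label{eq:fix}
Z_p(d_{1:p})=Z_{p+1}(d_{1:p+1})=\Psi_{d_1}\big(Z_p(d_{2:p+1})\big).
\end{equation}
Fix words $d_{1:p},\bar d_{1:p}\in D^p$ and put $E=Z_p(d_{1:p})$. For every $\delta\in\R^n$, whether or not it lies in $D$, put
\[
\Gamma(\delta)=\Psi_{d_1}\circ\dots\circ\Psi_{d_p}\circ\Psi_\delta\big(Z_p(\bar d_{1:p})\big).
\]
The graph of $\Gamma$ is a projection of a convex set of trajectories, so it is convex. Applying \eqref{eq:fix} $p+1$ times along the word $(d_{1:p},\delta,\bar d_{1:p})$ shows that $\Gamma(\delta)=E$ for all $\delta\in D$.

Let $w\in W_p(d_{1:p})$, and take a trajectory from $w$ that is safe up to time $p$. By (F), the set $Z_p(\bar d_{1:p})$ contains a pair $(\bar x,\bar u)$. Then $w\in\Gamma(\delta')$ for $\delta'=\bar x-Ax(p)-Bu(p)$. Choose an interior point $\delta_0$ of $D$, and $\theta\in(0,1)$ with $(1-\theta)\delta_0+\theta\delta'\in D$. Convexity of the graph gives
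\[
(1-\theta)E+\theta w\subseteq\Gamma\big((1-\theta)\delta_0+\theta\delta'\big)=E.
\]
Since $E$ is nonempty and closed, iterating this inclusion yields $w\in E$. This proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gain}]
The first inequality follows from \eqref{eq:chain}. For the second, fix $w\in W_p(d_{1:p})$. As in the previous proof, $Z_p(d_{1:p})$ is nonempty, compact and convex. Let $w_0$ be its point nearest to $w$. Fix also $(\bar x,\bar d_{1:s})\in C_s$.

For an arbitrary infinite sequence $f$ in $D$, we form two safe trajectories. The first starts at $w_0$ and uses a safe $p$-preview strategy against $(d_{1:p},\delta_0,\bar d_{1:s},f)$. The second starts at $w$ and uses fixed inputs that are safe up to time $p$ under $d_{1:p}$. It then receives the fictitious disturbance $\delta'=\bar x-Ax(p)-Bu(p)$, and continues from $\bar x$ with a safe $s$-preview strategy against $(\bar d_{1:s},f)$.

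Combine the two with weights $1-\theta$ and $\theta$. The result is a safe trajectory for $(d_{1:p},\delta,\bar d_{1:s},f)$, where $\delta=(1-\theta)\delta_0+\theta\delta'$ lies in $D$ and does not depend on $f$. Its inputs use no more than $p+s+1$ steps of preview. Hence
\[
(1-\theta)w_0+\theta w\in Z_{p+s+1}(d_{1:p},\delta,\bar d_{1:s}).
\]
This point is at distance $\theta\|w-w_0\|$ from $Z_p(d_{1:p})$. Taking suprema over $w$ and $d_{1:p}$ gives $\theta e_p\le g_{p,p+s+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In a linear space of finitely supported vectors, a nonzero vector of minimal support is called \emph{elementary}. Circuits are the elementary relations. We use three standard facts.
\begin{itemize}
\item[(E1)] An elementary vector is determined by its support up to a scalar. Every vector is a sum of elementary vectors whose supports lie in its own.
\item[(E2)] For a subspace $\mathcal L\subseteq\R^N$, the affine space $v+\mathcal L$ meets a hyperbox $\mathcal B$ if and only if $\lambda v\le h_{\mathcal B}(\lambda)$ for every elementary $\lambda\in\mathcal L^\perp$ \cite[Theorem 22.6]{rock}.
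\item[(E3)] Call two indices \emph{linked} if they are equal or lie in the support of one elementary vector. This is an equivalence relation \cite[Section 4.1]{oxley}. For an infinite index set, transitivity follows by applying the finite statement to the union of two supports.
\end{itemize}

\emph{Step 1: the formulas and the upper bound when $L<\infty$.}
Let $\lambda$ be a relation. Since $c_t=\lambda_tH+c_{t+1}A$, every trajectory of \eqref{eq:inst} satisfies
\[
\lambda_ty(t)=c_tx(t)-c_{t+1}x(t+1)+c_{t+1}d^x(t).
\]
Summing, and writing $d_t=d(t-1)$, we see that the left side of \eqref{eq:closed} equals $\sum_t\lambda_t(y(t)-r(t))$.

Apply (E2) with $\mathcal B=Y^T$ and with $\mathcal L$ the range of the map from inputs to outputs on the times $0,\dots,T-1$. The elements of $\mathcal L^\perp$ are the relations supported on these times. So the constraints at these times can be met if and only if \eqref{eq:closed} holds for all circuits of length at most $T$.

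Suppose that some $C_p$ is nonempty, and let $\lambda$ be an unrooted circuit. For each $t\ge0$, choose $d(t)\in D$ attaining $h_D(c_t,-\lambda_t)$. By (F), this sequence has a safe trajectory. Apply \eqref{eq:closed} to the part of that trajectory starting at time $1$. Since $c_0=0$ and $r(1)=d^r(0)$, we obtain \eqref{eq:nonempty}. Hence, if \eqref{eq:nonempty} fails for some unrooted circuit, every $C_p$ is empty and $p_c=0$.

Now suppose that \eqref{eq:nonempty} holds for all unrooted circuits. Then these circuits satisfy \eqref{eq:closed} for every $r\in D_r$ and every word. So, for every $T\ge L$, feasibility on $T$ consecutive times is equivalent to one and the same list of inequalities, those of the rooted circuits. Applying this from time $1$ gives $W_{p+1}=W_p\times D$ for $p\ge L$. Lemma~\ref{lem:stop} gives $p_c\le L$, the identity $Z_p=W_p$, and the statement on $C_{co}$. Applying it from time $0$ shows that $C_p$ is given by \eqref{eq:closed}.

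It remains to check that this set is nonempty. Fix $r\in D_r$ and $d_{1:p}$, and apply (E2) on the times $0,\dots,p$ with $x(0)$ free as well as the inputs. Now $\mathcal L^\perp$ consists of the relations with $c_0=0$ on these times, and it suffices to verify \eqref{eq:closed} for each such relation $\lambda$. Delay $\lambda$ by $L$ steps. Because $c_0=0$, the result is again a relation, with the same $c_t$ delayed and padded by zeros. By (E1) it is a sum of circuits, and these can be chosen with entries of the same signs as its own. (Subtract the largest multiple of a sign-compatible circuit that preserves signs, and induct on the support. Such a circuit exists: a sign-compatible relation of minimal support is a circuit, as otherwise adding a suitable multiple of a relation with smaller support would cancel an entry without reversing any sign.) These circuits have length greater than $L$, so they are unrooted and satisfy \eqref{eq:nonempty}. The function $h_D$ is subadditive, and $h_Y$ is additive on sign-compatible vectors. Hence $\lambda$ satisfies \eqref{eq:nonempty}, and therefore \eqref{eq:closed}. So $W_p$ and $C_p$ are nonempty.

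\emph{Step 2: the lower bound.}
Take the instance in (i). The pair $x=0$, $u=0$ is safe against every reference, so $C_0\ne\emptyset$.

Let $\lambda$ be a rooted circuit of length $T$. Fix $(T-1,i_0)\in\supp\lambda$, and let $\Omega$ be the rest of the support. By controllability, $[A\ B]$ is onto, so we can choose $(x(0),u(0))$ with $c_0x(1)>0$. No nonzero relation is supported in $\Omega$. The outputs $y_i(t+1)$ with $(t,i)\in\Omega$ can therefore be assigned arbitrarily through $u(1),\dots,u(T)$, and we make them all zero. Then we steer the state to $0$ by time $p=T+n+1$ and keep it there with zero input. Finally, we scale the trajectory by a positive number so that $|y_i(t)|\le1$ for all $i$ and $t$.

Put $r_i(t+1)=-\sgn\lambda_{t,i}$ for $(t,i)\in\Omega$, and set all other references up to time $p$ to zero. Let $d_{1:p}$ be the corresponding word. Our trajectory is safe for this word and for each of its continuations. Hence $(x(0),r(0),u(0))\in Z_p(d_{1:p})$.

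Now change $r_{i_0}(T)$ to $-\sgn\lambda_{T-1,i_0}$. This changes only $d_T$. Safety then requires $\lambda_{t,i}\,y_i(t+1)\le0$ on all of $\supp\lambda$. But the sum of these terms is $c_0x(1)>0$, whatever the later inputs are. So the slices of $Z_p$ depend on $d_T$, and $p_c\ge T$. Together with Step 1, this proves (i).

\emph{Step 3: a reformulation of alignment.}
Let $\mathcal K$ be the space of finitely supported sequences $(\mu_t)_{t\in\Z}$ with $\sum_t z^t\mu_tG(z)=0$. It is invariant under time shifts. Let $\mathcal N$ be the space of relations, and let $\mu_+$ denote the restriction of $\mu$ to $t\ge0$.

Expand $G$ in powers of $z^{-1}$. For $t\ge0$, the coefficient of $z^t$ in $\sum_s z^s\mu_sG$ is $\mu_tJ+c_{t+1}B$. If $\mu$ is supported in $t\ge0$, the coefficient of $z^{-j}$ is $c_0A^{j-1}B$ for $j\ge1$. Hence $\mu\in\mathcal K$ implies $\mu_+\in\mathcal N$. By controllability, the elements of $\mathcal K$ supported in $t\ge0$ are exactly the relations with $c_0=0$. Call this space $\mathcal K_0$, and put $\mathcal K'=\{\mu_+:\mu\in\mathcal K\}$. Then
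\begin{equation}\label{eq:dim}
\mathcal K_0\subseteq\mathcal K'\subseteq\mathcal N,\qquad\dim(\mathcal N/\mathcal K_0)\le n.
\end{equation}

Given integers $k_i$, call $\Delta_j=\{(k_i+j,i):1\le i\le q\}$ a \emph{diagonal}. Let $\hat G$ have the rows $z^{k_i}G_i$, and let $V\subseteq\R^q$ be its constant left kernel. The two ranks of $\hat G$ agree if and only if $V$ spans its left kernel over $\R(z)$. This holds if and only if every Laurent polynomial row vector annihilating $\hat G$ has all its coefficients in $V$. Moreover,
\[
\sum_tz^t\mu_tG=\sum_jz^j\sum_i\mu_{k_i+j,i}\,\hat G_i.
\]
So the plant is aligned with the integers $k_i$ if and only if the restriction of every $\mu\in\mathcal K$ to every diagonal lies in $\mathcal K$.

The \emph{span} of a nonzero $\mu$ will mean its last time minus its first time.

\emph{Step 4: if $L<\infty$, the plant is aligned.}
Let $\mu$ be elementary in $\mathcal K$ with span $s\ge1$. Shift it so that its first time is $-1$. By (E1), the support of the relation $\mu_+$ contains the support of a circuit of length $s$. This circuit is rooted, since otherwise it would be an element of $\mathcal K$ with smaller support than $\mu$. Thus $s\le L$.

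Consider the classes of linked indices of $\mathcal K$ in $\Z\times\{1,\dots,q\}$. Within one class, times differ by at most $L$, and time shifts permute the classes. If a class contained $(t,i)$ and $(t+j,i)$ with $j\ne0$, it would equal its own shift by $j$ and would be unbounded. So each class contains each output index at most once.

Choose one class from each orbit of the shift. Every output index $i$ then occurs in exactly one chosen class, at a single time, which we call $k_i$. With these integers every class lies in a diagonal, and hence so does the support of every elementary vector. By (E1), the space $\mathcal K$ is closed under restriction to diagonals. By Step 3, the plant is aligned.

\emph{Step 5: if the plant is aligned, then $L\le n$.}
Put $a=\dim(\mathcal N/\mathcal K')$ and $b=\dim(\mathcal K'/\mathcal K_0)$. By \eqref{eq:dim}, $a+b\le n$.

First, every elementary $\mu\in\mathcal K$ has span $s\le b$. Indeed, by Step 3 it is supported on one diagonal. For $j=1,\dots,s$, shift $\mu$ to start at time $-j$ and restrict it to $t\ge0$. The resulting vectors $\eta_j\in\mathcal K'$ are nonzero, and by minimality they are not in $\mathcal K$. They lie on different diagonals. If $\sum_j\alpha_j\eta_j\in\mathcal K_0$, restriction to diagonals gives $\alpha_j\eta_j\in\mathcal K$, so every $\alpha_j$ is zero. Hence $s\le b$.

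Next, let $\sigma$ be the map that deletes $\lambda_0$ and shifts the remaining terms to the left. It preserves $\mathcal N$ and $\mathcal K'$, and every relation is annihilated by some power of it. So it is nilpotent on the $a$-dimensional space $\mathcal N/\mathcal K'$, which gives $\sigma^a\mathcal N\subseteq\mathcal K'$.

Let $\lambda$ be a rooted circuit of length $T>a$. Then some $\mu\in\mathcal K$ agrees with $\lambda$ at all times $t\ge a$. By (E1), there is an elementary $\mu'\in\mathcal K$ with $\supp\mu'\subseteq\supp\mu$ and last time $T-1$. If its first time were at least $a$, it would be a relation supported in $\supp\lambda$. Then $\lambda$ would be a multiple of $\mu'$ and would be unrooted. So its first time is at most $a-1$, and $T\le a+b\le n$. Together with Step 4, this proves (ii).

Finally, an unrooted circuit is elementary in $\mathcal K$, so its span is at most $n$. Inequality \eqref{eq:nonempty} is unchanged when an element of $\mathcal K_0$ is shifted within $t\geq0$. An unrooted circuit can thus be written, after such a shift, on $n+1$ time steps, and this is the sense in which length $n+1$ suffices in (iii). By (E1), both lists of inequalities are finite up to positive scaling. With Step 1, this proves (iii).
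\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:allp}]
(i) We use Step 3 above. Let $\mathcal X_k$ be the span of the rows $H_i$ with $k_i=k$. As $H$ is injective, these spaces span all row vectors in $\R^n$. If $\lambda_0H=0$, then $(\lambda_0,0,\dots)\in\mathcal K_0$, and restriction to a diagonal gives $\sum_{k_i=k}\lambda_{0,i}H_i=0$. So the sum of the $\mathcal X_k$ is direct. Their bases define blocks $x^k$ such that each output depends on one block.

Let $\mathcal T=\{(x,Ax+Bu):x\in\R^n,\ u\in\R^m\}$. Suppose that $\alpha x+\beta x'$ vanishes on $\mathcal T$, and write $\alpha=\lambda_0H$ and $\beta=\lambda_1H$. Then $(\lambda_0,\lambda_1,0,\dots)\in\mathcal K_0$. Restricting to diagonals shows that, for each $k$, the part $\alpha^{k-1}x^{k-1}+\beta^kx'^k$ also vanishes on $\mathcal T$. Hence $\mathcal T$ is a product of subspaces of pairs $(x^{k-1},x'^k)$. Since every $x$ has a successor, each factor has the form $x'^k\in A_kx^{k-1}+U_k$. Delete the zero-dimensional blocks and renumber, taking $A_k=0$ after a deleted block. This gives \eqref{eq:layer}.

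Say that an augmented state satisfies \emph{condition $k$} if $(x^k,d_1^{k+1},\dots,d_p^{k+p})\in Q_k$. Every point of $X_{0,p}$ satisfies condition $\nu$. By \eqref{eq:Q} and induction, every point of $X_{j,p}$ satisfies condition $\nu-j$ for $j\le\nu$. Since the iterates decrease, the points of $X_{\nu,p}$ satisfy conditions $0,\dots,\nu$.

Suppose that $Q_0\ne D_1\times\dots\times D_p$. The entries $d_1^1,\dots,d_p^p$ belong to different letters, so some word in $D^p$ violates condition $0$. The disturbance can produce this word in $p$ steps. Hence $X_{\nu+p,p}=\emptyset=C_p$.

Suppose instead that $Q_0=D_1\times\dots\times D_p$, so that condition $0$ always holds. Let $\mathcal Q$ be the right side of \eqref{eq:allp}. At any augmented state, choose $v\in U_{k+1}$ as in \eqref{eq:Q} for each $k<\nu$ for which condition $k$ holds. By \eqref{eq:layer}, one input realizes all these choices. Every successor then satisfies condition $k+1$ for each such $k$. This rule keeps $\mathcal Q$ invariant. It also reaches $\mathcal Q$ from any state in $\nu$ steps, so $\mathcal Q\neq\emptyset$. Thus $\mathcal Q\subseteq C_p\subseteq X_{\nu,p}\subseteq\mathcal Q$. In both cases $C_p=X_{n+p,p}$.

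(ii) Take a right coprime polynomial factorization $(zI-A)^{-1}B=M(z)\Lambda(z)^{-1}$. Then $(zI-A)M=B\Lambda$. Since $B$ is injective, coprimeness shows that $M(\zeta)$ is injective for every complex $\zeta$. The matrix $\Phi=HM$ has rank $m$, and $G=\Phi\Lambda^{-1}$.

We claim that, for some set $I$ of $m$ rows, $\det\Phi_I$ is a nonzero polynomial with a nonzero root. The argument is the chordless-cycle argument familiar from totally unimodular matrices. If the claim fails, all nonzero maximal minors of $\Phi$ are monomials. Choose a row basis $I$, and form $N$ as in \eqref{eq:test}. Up to sign, each minor of $N$ is a ratio of two maximal minors of $\Phi$. So it is zero or a Laurent monomial.

Consider the bipartite graph of the nonzero entries of $N$. The submatrix on a chordless cycle has a determinant with exactly two terms, and these must have equal degree. So the alternating sum of the degrees of the entries vanishes along every chordless cycle. Splitting along chords gives the same for every cycle. Hence $\deg N_{ji}=k_i-k_j$ for suitable integers $k_i$, and \eqref{eq:test} holds. This contradiction proves the claim.

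Take such a set $I$, a root $\zeta\ne0$, and $v\neq0$ with $\Phi_I(\zeta)v=0$. Put $\xi=M(\zeta)v\ne0$ and $\eta=\Lambda(\zeta)v$. Then
\[
A\xi+B\eta=\zeta\xi,\qquad H_I\xi=0.
\]
Scale $v$ so that $\max_i|H_i\xi|=1$. Put $\beta=\sum_{j=0}^{k-1}|\zeta|^j$, and define
\[
D=\{\re(\delta\xi):\delta\in\mathbb C,\ |\delta|\le1\},\qquad Y=\{y:\ y_I=0,\ |y_i|\le\beta\text{ for }i\notin I\}.
\]
Given $d(t)=\re(\delta(t)\xi)$, let $\omega(0)=0$ and $\omega(t+1)=\zeta\omega(t)+\delta(t)$. Then $x=\re(\omega\xi)$, $u=\re(\omega\eta)$ is a trajectory. It uses no preview, it has $y_I\equiv0$, and it is safe up to time $k$. Hence $\{0\}\times D^p\subseteq X_{k,p}$.

Suppose that $C_p\neq\emptyset$. By (F), it contains a point with the zero word. From this point, run a safe controller against the two sequences $\pm\re(\delta(t)\xi)$, where $\delta(t)=0$ for $t<p$. Half the difference of the two trajectories starts at $0$, is driven by $\re(\delta\xi)$, and has all its outputs in $Y$. It differs from $\re(\omega\xi)$ by an undisturbed trajectory from $0$ with $y_I\equiv0$. That trajectory vanishes because $G_I$ is invertible. So $\re(\omega(t)H\xi)\in Y$ for all $t$.

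Choose $i$ with $|H_i\xi|=1$. For suitable unit complex numbers $\delta(p),\dots,\delta(p+k)$,
\[
\re\big(\omega(p+k+1)H_i\xi\big)=\sum_{j=0}^k|\zeta|^j>\beta.
\]
This is a contradiction, so $C_p=\emptyset$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:single}]
Here $G_i=z^{-n}f_i(z)$ with $f_i(z)=\sum_kH_{ik}z^{k-1}$, and the rank over $\R(z)$ is one. So the plant is aligned if and only if all nonzero $f_i$ are monomial multiples of one polynomial $f$ with $f(0)\ne0$. Since $H$ is injective, the constant $1$ is a linear combination of the $f_i$. Hence such an $f$ must be constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oct}]
By Lemma~\ref{lem:stop} and \eqref{eq:chain}, it suffices to show that $W_T\times D\subseteq W_{T+1}$. Fix a word $d_{1:T+1}$ and a trajectory $w(0),\dots,w(T)$ in $S$ for it. Let $w^\circ$ be a trajectory with slack $\varepsilon$ for the same disturbances.

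The difference $w-w^\circ$ is an undisturbed trajectory. For chain $j$, of length $n_j$, it is described by scalars $e_j(s)$ with $-n_j\le s\le T$. At time $t$, the states of the chain are $e_j(t-n_j),\dots,e_j(t-1)$, and its input is $e_j(t)$. Conversely, any choice of such scalars gives an undisturbed trajectory. For $s\le0$, the number $e_j(s)$ is a difference of state coordinates at time $0$ or $1$, so $|e_j(s)|\le R$.

Define
\[
\varphi(s)=R\ \ (s\le0),\qquad\varphi(s)=\max\big(R-\varepsilon\lceil s/\bar n\rceil,\,0\big)\ \ (s>0).
\]
Then $|\varphi(s)-\varphi(s')|\le\varepsilon$ whenever $|s-s'|\le\bar n$, and $\varphi(s)=0$ for $s\ge T+1-\bar n$. Replace each $e_j(s)$ by the nearest point of $[-\varphi(s),\varphi(s)]$, and put $e_j(T+1)=0$. Adding the result to $w^\circ$ gives a trajectory $w'$ with $w'(0)=w(0)$ and $w'(T+1)=w^\circ(T+1)\in S$.

Now fix $t\le T$ and a defining inequality with two terms. In terms of the difference it reads $\alpha+\beta\le\gamma$. Here $\gamma\ge\varepsilon$ is the slack of $w^\circ(t)$, and $\alpha=\pm e_j(s)$, $\beta=\pm e_{j'}(s')$ with $|s-s'|\le\bar n$. Let $\alpha',\beta'$ be the new values. If $\alpha'\le\alpha$ and $\beta'\le\beta$, the inequality persists. Otherwise, say $\alpha'>\alpha$. Then $\alpha'=-\varphi(s)$, and
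\[
\alpha'+\beta'\le\varphi(s')-\varphi(s)\le\varepsilon\le\gamma.
\]
An inequality with one term persists because $\alpha'\le\max(\alpha,0)$. So $w'$ is safe up to time $T+1$, and $w(0)\in W_{T+1}(d_{1:T+1})$.
\end{proof}

\end{document}
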